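# Deciding While the Ground Shifts: Sharp Limits for Testing Operational Suboptimality Under Repeated Distributional Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed decision is usually reviewed over many periods, no two of which share the same operating conditions. How much can a long record add to an audit of its optimality gap? We consider $N$ periods with known boundaries, each supplying $L$ observations from its own distribution. The auditor knows a set containing the decision maker's preference and must distinguish adequacy in every period from inadequacy in every period. For expected bounded losses and $d$ context scenarios, $5\le d\le L$, we determine the worst-case detectable gap up to absolute constants. Let $\ell=\min\{L,d+\log N\}$. If the hidden preference may change between periods, the answer is $d/\sqrt{L\ell}$. If it is fixed, and the logarithm of the number of candidate preferences is at most $\sqrt N$, the answer is $d^2/\sqrt{L\ell^3}$. The second rate also holds for arbitrary contexts when the decision problem is convex, Lipschitz and $d$-dimensional. Thus one period detects gaps of order $(d/L)^{1/2}$, and $e^d$ periods improve this by only a constant factor. An unlimited record reaches $d/L$ with a drifting preference and $(d/L)^2$ with a fixed one. Below these floors, harmless and harmful environments can generate identically distributed infinite data streams.

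## 1 Introduction

Districting plans and capacity allocations often stay in force for years, and revising them is expensive. Zheng, Wiberg, and Zhu (2026) propose reviewing such a decision by testing its optimality gap, with the decision maker's unobserved preference inferred by inverse optimization. Their procedure, RADAR, has a sequential version that tests a trailing window of observations. Its guarantees concern growing windows and are framed around a single change, although the environment in their police districting study never stops moving. This raises a question: *how small a gap can any audit detect when the environment changes in every period?* Two obstacles arise.

First, pooling observations can hide inadequacy. Zheng et al. show that the distributions under which the incumbent is adequate form a convex set, so pooling harmless periods gives a harmless mixture. The harmful distributions do not form a convex set. A districting plan may overload the north in one week and the south in the next, and still be optimal for the average week. A monitor that tests each week separately avoids this problem, but is limited by the noise in a week's data.

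Second, the preference is only partly identified. The incumbent's original optimality confines it to a set. If the auditor also allows priorities to move within that set, then even the harmless distributions need not form a convex set.

We determine the exact cost of both obstacles, and our contributions are threefold. First, we construct tests that average a polynomial statistic over periods and, given enough periods, detect gaps far below the noise level of any one of them. Second, we prove matching lower bounds for all tests, with no logarithmic slack in the dimension, period length or horizon. Third, we show that convexity governs power as well as validity: with an unlimited record, holding the hidden preference fixed squares the detectable gap. Table 1 summarizes the results.

| Number of periods | Fixed preference | Drifting preference |
|---|---|---|
| $N\le e^d$ | $(d/L)^{1/2}$ | $(d/L)^{1/2}$ |
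| $e^d\le N\le e^L$ | $d^2L^{-1/2}(\log N)^{-3/2}$ | $d\,(L\log N)^{-1/2}$ |
| $N\ge e^L$ | $(d/L)^2$ | $d/L$ |

*Table 1: Worst-case detectable gap, up to absolute constants, for bounded losses, $d$ scenarios and $L\ge d\ge5$ observations per period. The fixed-preference column assumes at most $e^{\sqrt N}$ candidate preferences.*

*Related Work.* Podkopaev and Ramdas (2022) monitor the risk of a deployed model, and Zheng et al. (2026) replace risk by the optimality gap. Garg et al. (2023) test the average of many distinct distributions from a few draws of each. Our hypotheses concern the individual distributions. Casalaina-Martin et al. (2017) relate properties elicitable from several observations to polynomial boundaries and to convex hulls of product laws. That geometry underlies our analysis.

The closest statistical results concern populations of parameters. Tian, Kong, and Valiant (2017) and Vinayak et al. (2019) estimate the distribution of $N$ coin biases from $L$ tosses each. The optimal Wasserstein error is of order $1/L$ for $L\lesssim\log N$, and $(L\log N)^{-1/2}$ for $L$ from there up to a small power of $N$. Li et al. (2015) study mixtures on larger alphabets. At fixed $d$, our drifting-preference rate has the same form as the coin rate. What we add is the sharp dependence on $d$, a lower bound with separated supports, and the faster rate under convexity.

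Our upper bounds borrow three ideas from approximation theory. Newman and Shapiro (1964) obtain resolution of order dimension over degree from positive kernels on spheres. Klivans and Servedio (2008) use Chebyshev polynomials to sign-represent an intersection of $K$ halfspaces with margin $\varepsilon$ in degree $O(\varepsilon^{-1/2}\log K)$. Laurent and Slot (2021) analyze integrals of a univariate polynomial of an objective, with rates that carry logarithmic factors. Concavity lets us avoid such factors. Localizing with a pilot sample follows Han, Jiao, and Weissman (2018). The lower bounds combine moment matching (Lepski, Nemirovski, and Spokoiny 1999) with the classical fact that cosets of a code with large dual distance share their low-order moments.

## 2 Problem Setup

A decision $z\in\mathcal Z$ incurs a known loss $f(z;X,\theta)\in[0,1]$ in context $X$ under preference $\theta$. The optimality gap of the incumbent $z_0$ is
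$$
\Delta(\theta,P)=\mathbb E_Pf(z_0;X,\theta)-\inf_{z\in\mathcal Z}\mathbb E_Pf(z;X,\theta).
$$
The auditor knows a set $\Theta$ containing the preference, such as the set of preferences that make $z_0$ optimal in the baseline environment. The lower end of the identified range of gaps is $\underline\Delta(P)=\inf_{\theta\in\Theta}\Delta(\theta,P)$.

In period $t=1,\dots,N$ we observe $L$ i.i.d. contexts from $P_t$. Periods are independent, and the sequence $(P_t)$ is arbitrary. For a tolerance $\tau\ge0$, we consider two null hypotheses and one alternative:
$$
\begin{aligned}
H_{\rm fix}&:\ \text{some }\theta\in\Theta\text{ has }\Delta(\theta,P_t)\le\tau\text{ for every }t,\\
H_{\rm drift}&:\ \text{for every }t\text{, some }\theta_t\in\Theta\text{ has }\Delta(\theta_t,P_t)\le\tau,\\
H_1(\varepsilon)&:\ \underline\Delta(P_t)\ge\tau+\varepsilon\text{ for every }t.
\end{aligned}
$$
Under $H_1(\varepsilon)$ the incumbent is inadequate in every period and for every candidate preference. As in RADAR, the best challenger may depend on the period.

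The *detectable gap* $\varepsilon_{\rm fix}(L,N)$ is the infimum of the $\varepsilon>0$ for which some test of $H_{\rm fix}$ against $H_1(\varepsilon)$ has both worst-case error probabilities at most $0.05$. We define $\varepsilon_{\rm drift}(L,N)$ in the same way, and $N=\infty$ denotes the infimum over $N$. Throughout,
$$
L\ge d\ge5,\qquad \ell=\min\{L,\ d+\log N\},
$$
logarithms are natural, and $c,C$ denote positive absolute constants.

**Remark 2.1 (Why one change is easier).** If the same challenger beat the incumbent throughout, averaging their loss difference over all $NL$ observations would expose it. Our rates measure what remains possible when no such challenger need exist.

## 3 Proposed Method

The expectation of any statistic of one period is a polynomial of degree at most $L$ in $P_t$. We therefore look for a polynomial that is small on every harmless distribution and larger on every harmful one. It need not approximate the gap itself.

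### 3.1 Pooled Polynomial Test

Both tests are built from the Chebyshev polynomial $T_r$, $r\ge2$, through
$$
S(t)=\frac{T_r(1+t)-1}{r^2t},\qquad S(0)=1 .
$$
This polynomial has degree $r-1$. It decays for $t<-r^{-2}$ and grows rapidly for $t>r^{-2}$.

*Step 1: Constructing a Separating Polynomial.* For a drifting preference, we map $P$ to the unit vector $\sqrt P$ and smooth the sign of $\underline\Delta-\tau-\varepsilon/2$ with the kernel $S(\langle x,y\rangle-1)^d$. The resolution is of order $1/r$.

For a fixed preference, adequacy means that a concave function $g$, the rescaled advantage of each challenger, is nowhere positive. We integrate $g\,S(g)^{d+2}$ over the challengers that a pilot sample cannot rule out. The integral is nonpositive under adequacy, and positive once $\max g$ exceeds a constant times $1/r^2$.

*Step 2: Estimating It Within a Period.* We estimate the polynomial without bias from the observations of each period. We choose $r$ so that the second moment is at most $e^{O(\ell)}$.

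*Step 3: Pooling Across Periods.* We average the estimates and compare the result with a threshold. For a fixed preference, we do this for each candidate in a finite net of $\Theta$ and reject only if all candidates are rejected. Appendix A specifies both tests in full.

### 3.2 Theoretical Guarantees

*Regularity Conditions.* We use two models, each with a dimension parameter $d$.

**Assumption 3.1 (Finitely many scenarios).** The context takes $d$ values. The decision set is arbitrary.

**Assumption 3.2 (Convex decisions).** The set $\mathcal Z$ is a compact convex subset of the unit ball of some norm on $\mathbb R^d$. The loss is measurable in the context, and convex and $1$-Lipschitz in $z$ for that norm. The context space is arbitrary.

For $\eta\ge0$, let $M(\eta)$ be the smallest size of a set $\Theta'\subseteq\Theta$ such that each $\theta\in\Theta$ has some $\theta'\in\Theta'$ with $\sup_P|\Delta(\theta,P)-\Delta(\theta',P)|\le\eta$. Thus $M(0)\le|\Theta|$. If the loss is uniformly Lipschitz in a bounded finite-dimensional preference, then $\log M(\eta)$ grows only like $\log(1/\eta)$.

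**Theorem 3.3 (Drifting preference).**

(a) Under Assumption 3.1, every problem satisfies $\varepsilon_{\rm drift}(L,N)\le C\,d/\sqrt{L\ell}$.

(b) For every $d,L,N$ and $\tau\in[0,1/4]$, some problem satisfying both assumptions has $\varepsilon_{\rm drift}(L,N)\ge c\,d/\sqrt{L\ell}$.

**Theorem 3.4 (Fixed preference).**

(a) Under either assumption, if $\log M(\eta)\le\sqrt N$, then $\varepsilon_{\rm fix}(L,N)\le\eta+C\,d^2/\sqrt{L\ell^3}$.

(b) For every $d,L,N$ and $\tau\in[0,1/4]$, some problem satisfying both assumptions, with $|\Theta|=1$, has $\varepsilon_{\rm fix}(L,N)\ge c\,d^2/\sqrt{L\ell^3}$.

Relative to a single period, the record improves the worst-case detectable gap by a factor of order $(\ell/d)^{1/2}$ or $(\ell/d)^{3/2}$. More than a constant gain therefore requires $\log N\gg d$. The gain also saturates.

**Corollary 3.5 (Unlimited horizon).** Over all problems satisfying Assumption 3.1, with no restriction on $\Theta$ and with $\tau\in[0,1/4]$,
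$$
\sup\varepsilon_{\rm drift}(L,\infty)\asymp \frac dL,\qquad \sup\varepsilon_{\rm fix}(L,\infty)\asymp\Big(\frac dL\Big)^2 .
$$
For $\varepsilon=cd/L$ and $\varepsilon=c(d/L)^2$, respectively, there is a problem with the following property. Any sequential rule that ever alarms with probability at most $\alpha$ on each infinite null sequence also alarms with probability at most $\alpha$ on some infinite sequence in $H_1(\varepsilon)$.

Equivalently, detecting a small gap $\varepsilon$ requires periods of length of order $d/\varepsilon^2$ if they are tested one at a time. With an unlimited record, the required length is $d/\varepsilon$ for a drifting preference and $d/\sqrt\varepsilon$ for a fixed one.

## 4 Hard Instances

Both lower bounds come from one pair of families of distributions.

*Scenarios on Circles.* Put
$$
n=\lfloor(d-1)/4\rfloor\ge d/8,\qquad r=\lceil100\ell/n\rceil\le808\,\ell/d,\qquad W=\sqrt{\ell/(8L)}.
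$$
Arrange $4n$ scenarios in $n$ blocks of four. Given angles $\omega_1,\dots,\omega_n$, let $a_\omega\in[-1,1]^{4n}$ have entries $\pm\cos\omega_i,\ \pm\sin\omega_i$ on block $i$, and define
$$
P_\omega(x)=\frac{1+Wa_\omega(x)}{4n}.
$$

*Harmless and Harmful Angles.* Lemma A.5 provides a linear code $\mathcal C\subseteq\{0,1\}^n$ and a word $b^*$ with two properties. Every nonzero word of $\mathcal C^\perp$ has weight greater than $n/10$, and $b^*$ is at Hamming distance greater than $n/10$ from $\mathcal C$.

Draw $b$ uniformly from $\mathcal C$, draw $J_1,\dots,J_n$ independently and uniformly from $\{0,\dots,r-1\}$, and set
$$
\omega_i=\pi(2J_i+b_i)/r .
$$
Let $\pi_{\mathcal A}$ be the resulting law of $P_\omega$, with support $\mathcal A$. Drawing $b$ from $\mathcal C+b^*$ instead gives $\pi_{\mathcal B}$ and $\mathcal B$. Lemmas A.6 and A.7 show that the two families are well separated but generate nearly or exactly the same data.

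*Decision Problems.* Let $\mathcal Z=[-1,1]^{4n}\times[0,1]$, with the supremum norm and incumbent $z_0=(0,0)$. For a drifting preference, take $\Theta=\mathcal A$ and
$$
f((z,s);x,\theta)=\tfrac12+\tfrac18\big(\langle z,\theta\rangle-z_x\big)-s\tau. \tag{1}
$$
For a fixed preference, take the single loss
$$
f((z,s);x)=\tfrac12+\tfrac18\Big(\max_{P\in\mathcal A}\langle z,P\rangle-z_x\Big)-s\tau. \tag{2}
$$
On the remaining scenarios, of which there is at least one, every decision has loss $1/2$. A baseline supported there makes $z_0$ optimal for every $\theta$, so $\Theta$ is exactly the identified set. Both problems satisfy Assumptions 3.1 and 3.2.

The two priors have the same mean distribution, which lies in the convex hull of $\mathcal A$ and has gap $\tau$ under (2). A long pooled window therefore looks harmless even when every period in it is harmful.

*Convex Identified Sets.* The lower bound in Theorem 3.3(b) does not depend on $\Theta$ being nonconvex. Under Assumption 3.1 it also holds with $\Theta$ a simplex and a loss affine in $\theta$, at the price of many preference coordinates. Remark A.8 gives the construction.

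## 5 Discussion and Future Work

The convexity lemma of Zheng et al. protects a windowed monitor from false alarms. Our results show what the same convexity buys in power, and how much is lost when the preference may drift. The lower bounds hold even with known period boundaries and an exactly known identified set.

The upper bounds use both pieces of information, and they require inadequacy in every period. They are statements about information: the constants are large, we make no claim of computational efficiency, and we report no experiments. Open directions include unknown change times, intermittent inadequacy, and an upper bound for drifting preferences under Assumption 3.2 alone.

## A Theoretical Proofs

We write $|\cdot|$ for the Euclidean norm. Under Assumption 3.1, $\Delta(\theta,\cdot)$ is a supremum of linear functionals with coefficients in $[-1,1]$. It is therefore convex, and both it and $\underline\Delta$ are $1$-Lipschitz in $\|\cdot\|_1$.

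We use three properties of $S$.

- **(S1)** For $-2\le t<0$, we have $0\le S(t)\le\min\{1,\,2/(r^2|t|)\}$. This follows from $0\le1-\cos r\varphi\le\min\{2,\,r^2(1-\cos\varphi)\}$.
- **(S2)** For $-r^{-2}\le t\le0$, we have $S(t)\ge1/2$. This follows from Taylor's theorem, since $T_r'(1)=r^2$ and $|T_r''|\le r^4/3$ on $[-1,1]$.
- **(S3)** The coefficients of $S$ are nonnegative and sum to at most $4^r$, and $S(t)\ge1+r^2t/8$ for $t\ge0$. Indeed, all derivatives of $T_r$ at $1$ are nonnegative, $T_r(2)\le4^r$, and $T_r''(1)=r^2(r^2-1)/3$.

### A.1 Upper Bound for a Drifting Preference

**Lemma A.1 (Separation on the simplex).** Let $r\ge2$ and $\varepsilon=130/r$. There is a polynomial $H$ of degree at most $rd/2$, bounded by $1$ in absolute value on the simplex, such that $H(P)\le-1/2$ when $\underline\Delta(P)\le\tau$, and $H(P)\ge1/2$ when $\underline\Delta(P)\ge\tau+\varepsilon$.

*Proof.* Let $\phi(Q)=1$ if $\underline\Delta(Q)>\tau+\varepsilon/2$, and $\phi(Q)=-1$ otherwise. Let $\sigma$ be the uniform measure on the unit sphere of $\mathbb R^d$, and write $y^2=(y_1^2,\dots,y_d^2)$. Define
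$$
F(x)=\frac1Z\int S(\langle x,y\rangle-1)^d\,\phi(y^2)\,d\sigma(y),
$$
where $Z$ is the integral of the kernel alone at any unit vector $x$. By (S1), $|F|\le1$ on the sphere. The polynomial $F$ has degree at most $rd$ and is even in each coordinate. Hence $F(x)=H(x^2)$ with $\deg H\le rd/2$.

Fix a unit vector $x$ and put $\rho=|x-y|$, so that $\langle x,y\rangle-1=-\rho^2/2$. The density of $\rho$ under $\sigma$ is proportional to $\rho^{d-2}(1-\rho^2/4)^{(d-3)/2}$. The second factor is nonincreasing, so with $v=\sigma(\rho\le1/r)$ we have $\sigma(\rho\le\lambda/r)\le\lambda^dv$ for all $\lambda\ge1$.

By (S2), $Z\ge2^{-d}v$. By (S1), the shell $2^j/r<\rho\le2^{j+1}/r$ has normalized kernel mass at most
$$
Z^{-1}(4/4^j)^d\,2^{(j+1)d}v\le2^{(4-j)d}.
$$
The sum over $j\ge5$ is at most $1/4$. Thus mass at least $3/4$ lies on $\rho\le32/r$, where
$$
\|x^2-y^2\|_1\le|x-y|\,|x+y|\le64/r<\varepsilon/2.
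$$
Take $x=\sqrt P$. On this set $\phi(y^2)=-1$ in the first case of the lemma, and $\phi(y^2)=1$ in the second. ∎

**Lemma A.2 (Unbiased estimation).** Let $H$ have degree at most $m\le L/2$ and satisfy $|H|\le1$ on the simplex. There is a statistic $U$ of $L$ observations such that, for every $P$,
$$
\mathbb E_PU=H(P),\qquad\mathbb E_PU^2\le2^de^{16m^2/L}.
$$

*Proof.* On the hyperplane $\sum_iP_i=1$, write $H(P)=\psi(P,\dots,P)$ for a symmetric $m$-linear form $\psi$. Let $U$ be the average of $\psi(e_{X_{i_1}},\dots,e_{X_{i_m}})$ over all $m$-subsets of the sample, where $e_x$ is a standard basis vector. Then $U$ is unbiased.

Fix $P$, and define $\xi_i=e_{X_i}-P$ and $\Psi_j(v_1,\dots,v_j)=\binom mj\psi(v_1,\dots,v_j,P,\dots,P)$. Expanding $e_{X_i}=P+\xi_i$ gives the orthogonal decomposition
$$
U=\sum_{j=0}^m\binom Lj^{-1}\sum_{i_1<\dots<i_j}\Psi_j(\xi_{i_1},\dots,\xi_{i_j}).
$$
The covariance of $\xi_i$ is $RR^\top$, where $R=\operatorname{diag}(\sqrt P)\,\Pi$ and $\Pi$ is the projection orthogonal to $\sqrt P$. Let $\beta_j$ be the sum of the squared entries of the tensor $\Psi_j(R\,\cdot,\dots,R\,\cdot)$. Since $j\le L/2$,
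$$
\mathbb EU^2=\sum_j\binom Lj^{-1}\beta_j\le\sum_jj!\,(2/L)^j\beta_j=\mathbb E\Big|H\big(P+\sqrt{2/L}\,R\zeta\big)\Big|^2. \tag{3}
$$
Here $\zeta$ has independent standard complex Gaussian coordinates. The last equality uses $H(P+v)=\sum_j\Psi_j(v,\dots,v)$ for $\sum_iv_i=0$, and $\mathbb E\,\zeta^\alpha\bar\zeta^{\alpha'}=\alpha!\,\mathbf 1\{\alpha=\alpha'\}$.

We claim that $|H(P+Rw)|\le e^{2m|w|}$ for every $w\in\mathbb C^d$. Let $x_i$ be the principal square root of $P_i+(Rw)_i$. Its real part is nonnegative, so for $P_i>0$,
$$
|x_i-\sqrt{P_i}|=\frac{|(Rw)_i|}{|x_i+\sqrt{P_i}|}\le|(\Pi w)_i|.
$$
If $P_i=0$, then $x_i=0$. Hence $|\operatorname{Im}x|\le|w|$.

Since $\sum_ix_i^2=1$, we can write $x=u\cosh s+\mathrm i\,u'\sinh s$ with $u,u'$ real and orthonormal and $0\le s\le|w|$. The function $\varphi\mapsto H((u\cos\varphi+u'\sin\varphi)^2)$ is a trigonometric polynomial of degree at most $2m$, bounded by $1$ on the real line. By the maximum principle, its modulus at $\varphi=\mathrm is$ is at most $e^{2ms}$. This proves the claim.

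The right side of (3) is therefore at most
$$
\mathbb E\,e^{4m\sqrt{2/L}\,|\zeta|}\le e^{16m^2/L}\,\mathbb E\,e^{|\zeta|^2/2}=2^de^{16m^2/L}.\qquad∎
$$

*Proof of Theorem 3.3(a).* Suppose first that $\ell<8d$. The empirical law $\widehat P$ of the first period satisfies $\mathbb E\|\widehat P-P_1\|_1\le\sqrt{d/L}$. By Markov's inequality, rejecting when $\underline\Delta(\widehat P)>\tau+\varepsilon/2$ succeeds for $\varepsilon=41\sqrt{d/L}$, which is at most $Cd/\sqrt{L\ell}$.

Otherwise set $r=\lfloor\sqrt{L\ell}/(4d)\rfloor\ge2$ and $m=\lfloor rd/2\rfloor$. Then $m\le L/8$ and $16m^2/L\le\ell/4$. Apply Lemmas A.1 and A.2, and reject when the average of $U$ over periods is positive. Since $\log N\ge\ell-d\ge7\ell/8$ and $\ell\ge40$, Chebyshev's inequality bounds each error by
$$
4\cdot2^de^{\ell/4}/N\le4e^{-\ell/2}<0.05 .
$$
The gap detected is $130/r\le Cd/\sqrt{L\ell}$. ∎

### A.2 Upper Bound for a Fixed Preference

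**Lemma A.3 (Separation under concavity).** Let $r\ge12$, $k=r(d+2)$ and $q(t)=tS(t)^{d+2}$. Let $V\subset\mathbb R^d$ be nonempty, compact and convex, with uniform probability measure $\mu$ relative to its affine hull. Let $g:V\to[-1,1]$ be continuous and concave.

- If $\max g\le0$, then $\int q(g)\,d\mu\le0$.
- If $\max g\ge128/r^2$, then $\int q(g)\,d\mu\ge e^{-k}$.

*Proof.* The first claim follows from (S1). For the second, put $m=\max g$ and $v=\mu(g\ge m/2)$. For $y\ge0$, contract toward a maximizer with ratio $m/(2(m+y))$. By concavity, this maps $\{g\ge-y\}$ into $\{g\ge m/2\}$. Hence
$$
\mu(g\ge-y)\le\big(2(m+y)/m\big)^dv. \tag{4}
$$
Taking $y=1$ gives $v\ge(m/4)^d$.

By (S3), the set $\{g\ge0\}$ contributes at least $9^{d+2}mv/2$ to the integral. By (S1) and (4), the set $\{-m\le g<0\}$ contributes at least $-4^dmv$.

For $j\ge0$, on $\{-2^{j+1}m\le g<-2^jm\}$ we have $S(g)\le2^{-j-6}$, and this set has measure at most $2^{(j+3)d}v$. Its contribution has absolute value at most
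$$
2^{j+1}m\cdot2^{-(j+6)(d+2)}\cdot2^{(j+3)d}v=2^{-j-11-3d}\,mv.
$$
Summing all contributions,
$$
\int q(g)\,d\mu\ge\big(9^{d+2}/2-4^d-1\big)mv\ge mv\ge r^{-2(d+1)}\ge e^{-k}.\qquad∎
$$

Call $\gamma(u;x)$ a *concave family* if $u$ ranges over a compact convex subset of the unit ball of a norm on $\mathbb R^d$, $|\gamma|\le2$, and $\gamma$ is concave and $2$-Lipschitz in $u$. Put $G(u)=\mathbb E_P\gamma(u;X)$, and let $\widehat G$ be its empirical version from $L'$ observations.

At scale $\epsilon$, the family has supremum-norm covering number at most $(1+4/\epsilon)^d$. Dudley's entropy bound and the bounded differences inequality (Boucheron, Lugosi, and Massart 2013, Chapters 13 and 6) therefore give an absolute constant $C_1$ such that
$$
\Pr\Big(\sup_u|\widehat G(u)-G(u)|>C_1\sqrt{(d+s)/L'}\Big)\le e^{-s}\qquad(s\ge0). \tag{5}
$$

**Lemma A.4 (One-period statistic).** Let $r\ge12$ and $k=r(d+2)\le L/2$. Set $W=\max\{2,4C_1\}\sqrt{k/L}$ and $\delta=e^{-k}$. For every concave family there is a statistic $h$ of $L$ observations, with $|h|\le B:=e^{5k}$, such that
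$$
\max G\le0\ \Rightarrow\ \mathbb Eh\le\delta/4,\qquad\max G\ge256W/r^2\ \Rightarrow\ \mathbb Eh\ge3\delta/4 .
$$

*Proof.* Compute $\widehat G$ from a pilot sample of $\lceil L/2\rceil$ observations. From the remaining observations form $k$ disjoint batches, each of size $b=\lfloor L/(2k)\rfloor\ge L/(4k)$. Let $V=\{u:\widehat G(u)\ge-W\}$, which is compact and convex. Define $h$ in three cases.

- If $\max\widehat G>W$, set $h=1$.
- If $V$ is empty, set $h=0$.
- Otherwise, let $\hat g_j(u)$ be the mean of $\gamma(u;\cdot)/(2W)$ over batch $j$, and write $q(t)=\sum_{i\le k}q_it^i$. Let $h$ be the truncation to $[-B,B]$ of
$$
Y=\int_V\sum_iq_i\prod_{j\le i}\hat g_j(u)\,d\mu(u).
$$

Call the pilot *good* if $\sup|\widehat G-G|\le W$. By (5), this fails with probability at most $e^{-7k}\le\delta/(16B)$.

Condition on a good pilot in the third case. Then $g=G/(2W)$ takes values in $[-1,1]$ on $V$, and independence of the batches gives $\mathbb EY=\int q(g)\,d\mu$. Moreover,
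$$
\mathbb E\hat g_j(u)^2\le1+1/(bW^2)\le2,
$$
and $\sum_i|q_i|\le4^k$ by (S3). Minkowski's inequality gives $(\mathbb EY^2)^{1/2}\le4^k2^{k/2}\le6^k$. Truncation thus changes the mean by at most $36^k/B\le\delta/8$.

If $\max G\le0$, a good pilot excludes the first case. By Lemma A.3, the conditional mean of $h$ is then at most $\delta/8$.

If $\max G\ge256W/r^2$, a good pilot places the maximizer of $G$ in $V$. Either $h=1$, or Lemma A.3 gives a conditional mean of at least $7\delta/8$.

Accounting for bad pilots changes these bounds by at most $2B\cdot\delta/(16B)=\delta/8$. ∎

*Proof of Theorem 3.4(a).* Let $\Theta'$ attain $M(\eta)$, and put $\tau'=\tau+\eta$. We may assume $\tau'\le1$, since otherwise $H_1(\varepsilon)$ is empty for $\varepsilon\ge\eta$. We attach a concave family to each $\theta\in\Theta'$.

Under Assumption 3.2, take
$$
\gamma(u;x)=f(z_0;x,\theta)-f(u;x,\theta)-\tau',\qquad u\in\mathcal Z.
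$$
Then $\max G=\Delta(\theta,P)-\tau'$.

Under Assumption 3.1, let $A_\theta=\{Q:\Delta(\theta,Q)\le\tau'\}$, which is compact and convex. Discard $\theta$ if this set is empty. Otherwise take
$$
\gamma(u;x)=u_x-\max_{Q\in A_\theta}\langle u,Q\rangle,\qquad u\in[-1,1]^d.
$$
By the minimax theorem, $\max G=\min_{Q\in A_\theta}\|P-Q\|_1$. This vanishes on $A_\theta$ and is always at least $\Delta(\theta,P)-\tau'$.

In both models, $H_{\rm fix}$ implies that some retained $\theta$ has $\max G\le0$ in every period. The alternative $H_1(\varepsilon)$ implies that every retained $\theta$ has $\max G\ge\varepsilon-\eta$ in every period.

Set $r=\lfloor\ell/(60(d+2))\rfloor$, and suppose first that $r\ge12$. Then $k=r(d+2)\le\ell/60$ and $\log N\ge\ell-d\ge30k$. Reject when, for every retained $\theta$, the average of its statistic $h$ over periods exceeds $\delta/2$. If $\varepsilon-\eta\ge256W/r^2$, Lemma A.4, Hoeffding's inequality and a union bound show that each error is at most
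$$
M(\eta)\exp\big(-Ne^{-12k}/32\big)\le\exp\big(\sqrt N-N^{3/5}/32\big)<0.05 .
$$
The last step uses $N\ge e^{30k}$. Since $r\asymp\ell/d$ and $k\asymp\ell$, we have $256W/r^2\le Cd^2/\sqrt{L\ell^3}$.

If $r<12$, then $\ell\le Cd$, and it suffices to detect $\varepsilon-\eta=C\sqrt{d/L}$. By (5), some $W'\le C\sqrt{d/L}$ bounds $\sup|\widehat G-G|$ within a period except with probability $10^{-5}$. Let a period vote against $\theta$ when $\max\widehat G>W'$, and reject when every retained $\theta$ receives more than $N/2$ votes. For $\varepsilon-\eta=3W'$, each error is at most $M(\eta)\,2^N10^{-5N/2}<0.05$. ∎

### A.3 Lower Bounds

In this subsection, $n$, $r$ and $W$ are as in Section 4.

**Lemma A.5 (The code).** The code $\mathcal C$ and the word $b^*$ of Section 4 exist.

*Proof.* A Hamming ball of radius $n/10$ contains at most $2^{0.47n}$ words. Let $\mathcal D$ be a linear code that is maximal among those whose nonzero words have weight greater than $n/10$. Every word is within distance $n/10$ of $\mathcal D$, since otherwise it could be adjoined. Hence $|\mathcal D|\ge2^{0.53n}$, and $\mathcal C=\mathcal D^\perp$ has at most $2^{0.47n}$ words. The balls of radius $n/10$ around $\mathcal C$ cover at most $2^{0.94n}<2^n$ words. Choose $b^*$ outside them. ∎

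**Lemma A.6 (Separation).** If $P=P_\omega\in\mathcal A$ and $Q=P_{\omega'}\in\mathcal B$, then
$$
\|Q-P\|_1\ge\frac W{10r},\qquad\langle a_{\omega'},Q-P\rangle\ge\frac W{10r^2}.
$$

*Proof.* In more than $n/10$ blocks, $\omega_i-\omega_i'$ is an odd multiple of $\pi/r$. In each such block,
$$
1-\cos(\omega_i-\omega_i')\ge1-\cos(\pi/r)\ge2/r^2,
$$
so the two points on the unit circle are at Euclidean distance at least $2/r$. The claims now follow from the identities
$$
\|Q-P\|_1=\frac W{2n}\sum_i\big(|\cos\omega_i-\cos\omega_i'|+|\sin\omega_i-\sin\omega_i'|\big),
$$
$$
\langle a_{\omega'},Q-P\rangle=\frac W{2n}\sum_i\big(1-\cos(\omega_i-\omega_i')\big).\qquad∎
$$

**Lemma A.7 (Indistinguishability).** Draw $P_1,\dots,P_N$ independently from $\pi_{\mathcal A}$, or independently from $\pi_{\mathcal B}$. The two resulting laws of the data are within total variation distance $2^{1-10d}$. If $\ell=L$, they are equal.

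*Proof.* Let $\nu\in\mathbb Z^n$. Averaging over the $J_i$ shows that $\mathbb Ee^{\mathrm i\langle\nu,\omega\rangle}=0$ unless $\nu=r\nu'$ for an integer vector $\nu'$. In that case the expectation equals $\mathbb E(-1)^{\langle\nu',b\rangle}$.

This can differ between the two cosets only if $\nu'\bmod2$ is a nonzero word of $\mathcal C^\perp$, which forces $\|\nu\|_1>rn/10\ge10\ell$. Put $k=\lfloor rn/10\rfloor+1>10\ell$. It follows that
$$
D_j:=\mathbb E_{\pi_{\mathcal A}}(Wa_\omega)^{\otimes j}-\mathbb E_{\pi_{\mathcal B}}(Wa_\omega)^{\otimes j}=0\qquad(j<k).
$$

Relative to the uniform law on the $4n$ scenarios, one period has density $\prod_{i\le L}(1+Wa_\omega(x_i))$. The two mixture densities therefore differ by $\sum_{I\subseteq[L]}D_{|I|}(x_I)$. If $\ell=L$, then $k>L$ and every term vanishes.

In general, $Wa_\omega$ has mean zero and mean square $W^2/2$ under the uniform law. The terms are thus orthogonal, and $\|D_j\|_{L^2}^2\le4(W^2/2)^j$. The squared $L^2$ norm of the difference is at most
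$$
4\sum_{j=k}^L\binom Lj\Big(\frac{W^2}2\Big)^j\le4\sum_{j\ge k}\Big(\frac{e\ell}{16j}\Big)^j\le\frac{16}3\,4^{-k}.
$$
The total variation distance is therefore at most $2^{1-k}$ for one period and $N2^{1-k}$ for $N$ periods. When $\ell<L$, we have $k>10(d+\log N)$, so this is at most $2^{1-10d}$. ∎

*Proof of Theorems 3.3(b) and 3.4(b).* For the loss (1) and $P\in\mathcal A\cup\mathcal B$,
$$
\Delta(\theta,P)=\tau+\|P-\theta\|_1/8 .
$$
Every sequence in $\mathcal A$ satisfies $H_{\rm drift}$, with $\theta_t=P_t$. By Lemma A.6, every sequence in $\mathcal B$ satisfies $H_1(W/(80r))$.

For the loss (2), the gap at $Q$ is
$$
\tau+\frac18\max_{z\in[-1,1]^{4n}}\Big(\langle z,Q\rangle-\max_{P\in\mathcal A}\langle z,P\rangle\Big).
$$
This equals $\tau$ on $\mathcal A$. At $Q=P_{\omega'}\in\mathcal B$, choosing $z=a_{\omega'}$ and applying Lemma A.6 shows that it is at least $\tau+W/(80r^2)$.

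In both problems, Lemma A.7 shows that the two worst-case errors of any test sum to at least $1-2^{1-10d}>0.1$. Finally, $r\le808\,\ell/d$ gives $W/r\ge cd/\sqrt{L\ell}$ and $W/r^2\ge cd^2/\sqrt{L\ell^3}$. ∎

*Proof of Corollary 3.5.* Under Assumption 3.1, the functions $\Delta(\theta,\cdot)$ are uniformly bounded and uniformly Lipschitz on the simplex. By the Arzelà–Ascoli theorem, $M(\eta)<\infty$ for every $\eta>0$. The upper bounds follow by letting $N\to\infty$ and then $\eta\to0$.

For the lower bounds, use the instances of Section 4 with $\ell=L$. By Lemma A.7, one period has the same law under both priors, and hence so does the infinite stream. The alarm probability averaged over null sequences equals that averaged over alternative sequences. If the former is at most $\alpha$, then some alternative sequence has alarm probability at most $\alpha$. ∎

**Remark A.8 (A simplex of preferences).** This variant uses Scheffé's pairwise comparisons (Devroye and Lugosi 2001). Let $\Theta$ be the probability simplex over $\mathcal A$, and let $\mathcal Z=\{z_0\}\cup\{z_Q:Q\in\mathcal B\}$. With $s_{PQ}=\operatorname{sign}(Q-P)$, define on the $4n$ scenarios
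$$
f(z_0;x,\theta)=\tfrac12+\tau,\qquad f(z_Q;x,\theta)=\tfrac12-\tfrac14\sum_{P\in\mathcal A}\theta_P\big(s_{PQ}(x)-\langle s_{PQ},P\rangle\big).
$$
The loss is $1/2$ on the remaining scenarios, as before.

Under $P\in\mathcal A$, the preference concentrated on $P$ gives gap $\tau$. Under $Q\in\mathcal B$, every preference gives gap at least
$$
\tau+\tfrac14\min_{P\in\mathcal A}\|Q-P\|_1\ge\tau+\frac W{40r}.
$$
Lemma A.7 then yields the same lower bound as in Theorem 3.3(b).
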